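# Synthetic Data as a Program on Unknown Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a training set control a model whose weights its author has never seen? We prove that, in principle, it can compute with them. We study supervised fine-tuning by Adam, without weight decay, on ordered batches of prompts with one-token answers. The model is a transformer with parameter-free normalization and an untied LM head. Its architecture is an unknown member of a finite list with a common vocabulary and width $m$. Its weights below the head, the *body*, are drawn from any density. The author of the data knows this density and sees only the exact logits on $m$ fixed prompts, or nothing if the head starts at zero.

For every measurable map on bodies that commutes with the model's signed-permutation symmetries, one dataset applies that map to the hidden body, with arbitrarily small error and failure probability. The head is refit to give any chosen logits on the $m$ prompts. The symmetry condition is necessary. In particular, one fine-tuning job can (1) overwrite the unknown model with a chosen one, or (2) make it reveal its original weights, up to symmetry, in one further exact query. These are existence results. Adam's $\epsilon$ and learning rate must be small enough, and its batch size large enough, for the task. We give no bound on the size of the dataset.

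## 1 Introduction

Optimized training text can have very precise effects. Thrush et al. (2026) train a generator whose Wikipedia rephrases write a QR code into the weights of GPT-2, and Wu et al. (2026) instill complex behaviors through number sequences. Both methods differentiate through the training of a model whose weights they hold. Subliminal learning likewise appears to depend on a shared initialization (Cloud et al., 2025). How much control survives when the weights, and even the architecture, are hidden?

One might expect very little. Data tuned to one model has no reason to work on another, and the author cannot correct mistakes during training. There is also a sign problem. Supervised fine-tuning (SFT) only descends losses, so reversing an update requires labels chosen with the model's current predictions in mind.

We show that a dataset can overcome both obstacles. It can measure the weights it is being trained into, branch on the result, and take a different action in each branch. Theorem 3.1 turns this into a universality statement: for suitable Adam hyperparameters, ordered data can apply any symmetry-respecting map to the hidden body. The map may be discontinuous or many-to-one. Theorem 3.2 verifies the hypotheses for a class of transformers of any depth and shows that the symmetry condition cannot be dropped.

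The construction uses the LM head as a register. Label noise holds the body still while the head is erased. All candidate models then make the same predictions, which removes the sign problem. Small values loaded into the head let the data choose how each body weight responds to its own gradient. Branching comes from storing one bit in the low-order digits of the model's features.

Thrush et al. ask where the limits of control through data lie. For this setting we give an exact answer for the body: apart from cost, the only limit is symmetry. Our datasets are not natural text, and they are not i.i.d. samples from a generator.

## 2 Related Work

**Optimizing training data.** Metagradients (Engstrom et al., 2025) supply the rewards used by Thrush et al. (2026) and Wu et al. (2026). The theorem of Thrush et al. bounds the error of a gradient estimate for the generator. Our question is which outcomes any dataset can produce.

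**Teaching and poisoning.** Lessard et al. (2019) treat examples as controls for a least-squares learner with a known starting point. Liu et al. (2018) teach a black-box learner by querying it during training. Lu et al. (2023) study which parameters poisoning can make stationary, and Shumailov et al. (2021) attack through data order. Abbe and Sandon (2020) make SGD emulate other learning algorithms by designing the network and its initialization. Here the network and initialization are given and hidden, and only the data is designed.

**Conservation laws.** Gradient flow on attention layers conserves certain functions of the weights, whatever the data (Marcotte et al., 2025). The analogue of our theorem is therefore false for gradient flow. Those authors also observe numerically that such laws disappear under sign descent, a known relative of Adam (Balles and Hennig, 2018).

**Model extraction.** Carlini et al. (2024) recover the head, up to a linear map, from about $m$ logit vectors. Recent work extracts GPT-2 using queries at attacker-chosen embedding vectors (*Full-parameter Extraction of GPT-2*, 2026). Those attacks can be run in practice. Our extraction result concerns what a fine-tuning interface exposes in principle.

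**Control of ensembles.** Flows can approximate general maps (Agrachev and Sarychev, 2022; Li et al., 2023; Ruiz-Balet and Zuazua, 2023), although steering every finite set of points does not imply this (Cheng et al., 2023). In that literature the weights are controls and the inputs are states, and we reverse these roles. We borrow its idea of compressing cells and moving some while others stay fixed. Our controls cannot read the state directly, so we also need an observability argument in the style of Hermann and Krener (1977). The density step in Lemma 3 follows Leshno et al. (1993) and Lin and Pinkus (1993).

## 3 Methods

There are $V$ tokens and a finite set of $N$ prompts. A model has weights $\theta=(U,w)$, with head $U\in\mathbb R^{V\times m}$ and body $w\in\mathbb R^d$. On prompt $x$ it predicts $\operatorname{softmax}(Uh_x(w))$. The features $h_x(w)$ form the columns of $H(w)\in\mathbb R^{m\times N}$. We allow a finite list of architectures with the same tokens, prompts and width, and write $\mathcal W$ for the disjoint union of their body spaces.

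An example is a prompt with one answer token, scored by cross-entropy on the answer. A *dataset* is a finite sequence of batches of size $B$. The learner runs Adam on the mean loss of each batch:
$$\theta\leftarrow\theta-\eta\,\hat m/(\sqrt{\hat v}+\epsilon).$$
It uses the usual bias-corrected moments $\hat m,\hat v$, any fixed $\beta_1,\beta_2\in[0,1)$, and exact arithmetic. There is no clipping or weight decay.

Adding one vector to every row of $U$ changes no prediction or gradient. We therefore identify $U$ with $\Pi U$, where $\Pi=I-\mathbf 1\mathbf 1^\top/V$, and call a matrix *centered* if its columns sum to zero. Fix a set $C$ of $m$ *probe* prompts, with feature matrix $H_C\in\mathbb R^{m\times m}$. Querying them reveals the centered logits
$$Z(\theta)=\Pi UH_C(w).$$
If $\theta$ has a density, then $w$ still has one conditionally on almost every value of $Z(\theta)$. This is because $(\Pi U,w)\mapsto(Z,w)$ is a diffeomorphism wherever $H_C$ is invertible. A zero-initialized head has $Z=0$ and needs no query.

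### 3.1 Algorithm

On a repeated batch, Adam follows $\dot\theta=-\psi(\nabla L/\epsilon)$, where $\psi(t)=t/(1+|t|)$ acts coordinatewise. Where $H$ has rank $m$, define
$$H^+=H^\top(HH^\top)^{-1},\qquad \kappa=H^+H,\qquad z_i=H^+\partial_iH .$$
Thus $\kappa$ projects onto the row space of $H$. We call $z_i$ the *signature* of body weight $i$.

**Algorithm 1: layout of the dataset.**

1. **Erase.** Move the probe logits from $Z$ to zero, one token at a time. Add label noise on the other tokens to hold the body still.
2. **Run.** For each pair $(A,\Xi)$ in a precomputed list of centered $V\times N$ matrices:
   - *Load.* Train with answer frequencies $(1+\epsilon A)/V$. The head settles near $\epsilon AH^+$.
   - *Pulse.* Train briefly with frequencies $1/V+\Xi$. Weight $i$ moves at a speed close to $\psi(\langle A^\top\Xi/N,z_i\rangle)$.
3. **Write.** Move the probe logits from zero to their final value, as in step 1.

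Each pulse acts like one hidden unit of a network with input $z_i$. Many pulses therefore produce $\dot w_i=F(z_i)$ for any smooth odd $F$.

To branch, we round two linear statistics of $\kappa$ to a finite set, but only for the models that should wait. We then choose $F$ to vanish on those models. Almost every moving model avoids the rounded values, because they define a set of codimension two.

### 3.2 Theory

A *symmetry* is a map $\gamma(w)=Sw+b$ between the body spaces of two listed architectures, possibly the same one, such that $S$ is a signed permutation matrix and
$$H(\gamma w)=R_\gamma H(w)\quad\text{for all }w$$
with a fixed invertible $R_\gamma$. It extends to the map $(U,w)\mapsto(UR_\gamma^{-1},\gamma w)$, which preserves all predictions. Permuting the units of an MLP is an example.

A *specification* is a Borel set $\mathcal R$ of pairs $(w,w')$ from a common architecture, with two properties. Each section $\mathcal R_w=\{w':(w,w')\in\mathcal R\}$ is open and nonempty. Also, $(w,w')\in\mathcal R$ implies $(\gamma w,\gamma w')\in\mathcal R$ for every symmetry $\gamma$.

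**Theorem 3.1.** *Suppose each architecture satisfies A1–A3 (Appendix A.1). Let $\theta_0=(U_0,w_0)$ be random, where $w_0$ has a density on $\mathcal W$ and $Z(\theta_0)$ equals a fixed matrix $Z$. Fix a specification $\mathcal R$, a centered $Z'\in\mathbb R^{V\times m}$, and $\delta>0$.*

*For every sufficiently small $\epsilon>0$, there are $\eta_0>0$ and $B_0$ with the following property. For all $\eta\in(0,\eta_0)$ and $B>B_0$, there is one dataset on which Adam's output $\theta=(U,w)$ satisfies*
$$\Pr\big[(w_0,w)\in\mathcal R\ \text{ and }\ |Z(\theta)-Z'|<\delta\big]>1-\delta .$$

The dataset and the thresholds depend on $Z$, on the task and on the law of $w_0$. They do not depend on the value of $w_0$. Matrix norms are Frobenius norms throughout.

We now define our transformers. Token $y$ has an embedding $E_y\in\mathbb R^m$. Let $n(r)=r/\sqrt{|r|^2/m+\epsilon_{\rm n}}$, with $\epsilon_{\rm n}>0$ fixed. Sublayer $l$ updates the residual stream by
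$$r_t\leftarrow r_t+W^la^l(\xi_1,\dots,\xi_t),\qquad \xi_s=n(r_s).$$
The vector of *units* $a^l$ has one of two forms.

- In a gated MLP, each unit is $\operatorname{SiLU}(u\cdot\xi_t)\,(u'\cdot\xi_t)$.
- In attention, $a^l$ concatenates heads $\sum_{s\le t}\alpha_sW_V\xi_s$. Here $\alpha$ is the softmax of a fixed positive multiple of $\langle W_Q\xi_t,\Theta^{t-s}W_K\xi_s\rangle$, and $\Theta$ is a fixed orthogonal matrix, such as a rotary encoding.

The feature $h_x$ is $n$ applied to the final state at the last position. No weights are shared, and at least one sublayer is attention. The prompts are all nonempty strings up to a fixed length of at least two. The probes are $m$ one-token prompts.

Let $\Psi:\mathcal W\to\mathcal W$ be a Borel map that preserves the architecture. For a fixed $Z$, call $\Psi$ *implementable* if, for every density and every $\delta>0$, some dataset and some $(\epsilon,\eta,B)$ give $\Pr[|w-\Psi(w_0)|<\delta]>1-\delta$.

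**Theorem 3.2.** *These transformers satisfy A1–A3 whenever $m\ge4$ and $V\ge m+2$. For them, every $\Psi$ that commutes with all symmetries is implementable. Conversely, an implementable $\Psi$ commutes with each symmetry almost everywhere.*

The proofs are in Appendices A and B.

## 4 Results

The following consequences hold for the transformers of Theorem 3.2, with the initial law and hyperparameters of Theorem 3.1.

### 4.1 Overwriting an Unknown Model

**Corollary 4.1.** *Choose target weights in each listed architecture. Suppose they all compute the same function, with probe logits $Z^*$ of rank $m$. With probability above $1-\delta$, one dataset takes the unknown model to a symmetric image of weights within $\delta$ of one of these targets.*

*Proof.* Let $\mathcal R$ require $w'$ to lie within a small distance of a symmetric image of a target body, and take $Z'=Z^*$. The rank condition makes $H_C$ invertible at each target. Nearby, the head $Z(\theta)H_C^{-1}$ depends continuously on the body and the probe logits. ∎

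For a single architecture such targets are dense, so every target is allowed. With a zero-initialized head, one curriculum thus teaches any transformer to a student of the same shape, from all but a $\delta$ fraction of random seeds.

### 4.2 Making a Model Reveal Its Weights

**Corollary 4.2.** *There is a dataset after which one exact logit query yields weights $\hat\theta$ with the following property. With probability above $1-\delta$, the original $\theta_0$ is a symmetric image of weights within $\delta$ of $\hat\theta$.*

*Proof.* Take a compact set of bodies of probability above $1-\delta/2$ on which $H_C$ is invertible. Cover it by small open balls with centers $w_1,\dots,w_n$ in the set. Let $k(w)$ be the first $k$ such that $w$ lies in a symmetric image of ball $k$, and let $k(w)=0$ if there is none. This function is Borel and invariant.

Take a one-token prompt $x\notin C$ and put $\rho=H_C^{-1}h_x$, which is also invariant. When all $W^l=0$, the one-token features are arbitrary points of a ball around zero. So $\rho$ takes every value in $\mathbb R^m$ in each architecture. Apply Theorem 3.1, with small enough error, to
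$$\mathcal R=\{(w,w'):\det H_C(w')\ne0,\ |\rho(w')-k(w)e_1|<1/4\},\qquad Z'=\tfrac12(e_1-e_2)e_1^\top .$$
The final centered logits on $x$ are $Z(\theta)\rho(w)$. The gap between tokens 1 and 2 therefore rounds to $k=k(w_0)$. Output $\hat\theta=(ZH_C(w_k)^{-1},w_k)$. ∎

The whole attack uses $m+1$ queries and one fine-tuning job. The last answer encodes the entire model, so exact logits matter here.

### 4.3 Matching an Author Who Knows the Weights

Let $\Phi(w_0,w)$ be a bounded continuous score that is invariant under symmetries. The condition
$$\Phi(w_0,w)>\sup_{w'}\Phi(w_0,w')-\delta$$
defines a specification. So one dataset achieves nearly the best possible score on nearly every initial body at once. For such scores, knowing the body does not raise the supremum that data can achieve.

## 5 Conclusion

With small enough $\epsilon$ and $\eta$ and large enough batches, ordered SFT data can apply any symmetry-respecting map to the body of an unknown transformer in our class. The final head is determined by the final body and the chosen probe logits. We have not shown that the head can be an arbitrary function of the initial weights. Other open questions are which maps have datasets of polynomial size, and how much survives shuffling, weight decay or a fixed $\epsilon$.

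## Implications

Our construction is not a practical attack. It shows that secrecy of the weights and architecture cannot, alone, prove a fine-tuning interface safe. The same holds for testing a dataset on another seed, since a specification can prescribe different outcomes for different seeds. A proof of safety has to use something else, such as a limit on the amount of data, finite precision, or control over batch order and hyperparameters.

## A Proofs

### A.1 Assumptions

Let $\mathcal W_0=\{w:\operatorname{rank}H(w)=m\}$. We assume the following for each architecture.

**A1 (Regularity).** $H$ is real analytic, $V\ge m+2$, and $\det H_C$ is not identically zero.

**A2 (Every weight affects the features).** For each $i$, the matrix $\partial_iH$ has rank $m$ somewhere, and $\partial_i\kappa\ne0$ somewhere. The differential $d\kappa$ has rank at least two somewhere.

**A3 (Weights can be told apart).** The set $\Omega\subset\mathcal W_0$ on which the $2d$ matrices $\pm\partial_iH$ are pairwise distinct is nonempty and connected.

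Fix a generic linear map $\ell:\mathbb R^{N\times N}\to\mathbb R^2$, so that $\pi=\ell\circ\kappa$ has rank two somewhere in each architecture. Let $\Omega_*$ consist of the points of $\Omega$ at which:

- every $\partial_iH$ has rank $m$ and every $\partial_i\kappa$ is nonzero;
- $d\pi$ has rank two and $H_C$ is invertible;
- every $\partial_iH_C$ that is not identically zero is nonzero.

By analyticity, $\Omega_*$ is open and has full measure.

Differentiating $\kappa$ gives
$$\partial_i\kappa=z_i(I-\kappa)+(I-\kappa)z_i^\top.\tag{1}$$
The columns of $z_i$ lie in the range of $\kappa$. Hence **a signature of rank $m$ determines $\kappa$**, as the projector onto its column space.

For a smooth odd $F:\mathbb R^{N\times N}\to\mathbb R$, define a vector field on $\mathcal W_0$ by $X^F_i=F(z_i)$. A *program* is a finite composition of flows of such fields. It is a diffeomorphism from its open domain onto its image, and its inverse is a program.

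Programs commute with symmetries. Indeed, if $Se_i=s_ie_{j(i)}$, then $(R_\gamma H)^+=H^+R_\gamma^{-1}$ gives $z_{j(i)}(\gamma w)=s_iz_i(w)$. So $X^F(\gamma w)=SX^F(w)$.

At $w\in\Omega$, choose an odd $F_k$ that equals $1$ near $z_k(w)$ and $0$ near $\pm z_i(w)$ for $i\neq k$. Then
$$X^{F_k}=e_k\quad\text{near }w.\tag{2}$$
Programs therefore carry $w$ to all nearby points. By A3, they carry it to every point of $\Omega$ in the same architecture.

Finally, suppose prompts are uniform and answers have frequencies $Q\in\mathbb R^{V\times N}$. With $P=\operatorname{softmax}(UH)$ taken columnwise,
$$\nabla_UL=(P-Q)H^\top/N,\qquad \partial_iL=\langle P-Q,\Pi U\partial_iH\rangle/N.\tag{3}$$
For training on the probes alone, replace $H,N$ by $H_C,m$.

### A.2 Lemma 1

A *schedule* is a random path $\mu_t$ of distributions on examples, over a finite time interval. It is piecewise Lipschitz, with nonrandom breakpoints and Lipschitz constants. Its flow is the deterministic equation
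$$\dot\theta=-\mathbb E\,\psi(\nabla L_{\mu_t}(\theta)/\epsilon).$$
Every coordinate has speed at most one.

**Lemma 1.** *Fix $\epsilon$, a schedule, a compact set of initial weights, and $\delta>0$. For all small $\eta$ and large $B$, there is a dataset on which Adam ends within $\delta$ of the flow's endpoint, from every initial point in the set.*

*Proof.* On compact sets the field $\psi(\nabla L_\mu/\epsilon)$ is Lipschitz in $\theta$ and $\mu$. Approximate the expectation by a finite average and cycle quickly through its terms. By the Lie–Trotter formula and Gronwall's inequality, it suffices to treat finitely many phases, each with a constant nonrandom $\mu$.

For a phase of length $t$, take a batch whose empirical distribution is within $O(1/B)$ of $\mu$, and repeat it $\lfloor t/\eta\rfloor$ times. While the iterates remain in a compact neighborhood of the flow, each step has size $O(\eta)$.

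Adam's bias-corrected moments are convex combinations of past gradients and of their squares. The weight at lag $j$ is at most $\beta^j$, where $\beta=\max(\beta_1,\beta_2)$. At step $k$ of a phase, the moments thus differ from $\nabla L_\mu(\theta)$ and its square by $O(\eta+1/B+\beta^k)$. The update is
$$-\eta\,\psi(\nabla L_\mu/\epsilon)+\eta\,O(\sqrt\eta+B^{-1/2}+\beta^{k/2}).$$
The summed error tends to zero, and the discrete Gronwall inequality completes the proof. ∎

### A.3 Lemma 2

This lemma changes the head while holding the body still.

**Lemma 2.** *Fix a compact $K\subset\Omega_*$, centered $Z,Z'$, and $\delta>0$. There is $\sigma>0$ such that, for all small $\epsilon$, some schedule has the following property. It takes every $\theta$ with $\operatorname{dist}(w,K)\le\sigma$ and $|Z(\theta)-Z|\le\sigma$ to a point $\theta'$ with $|w'-w|\le\delta$ and $|Z(\theta')-Z'|=O(\epsilon)$, uniformly in $\theta$.*

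*Proof.* We train on the probes only. For $Y\in\mathbb R^{V\times m}$, let $L_Y$ be the mean KL divergence from $\operatorname{softmax}(Y)$ to the model's predictions. It differs from the cross-entropy by a constant in $\theta$. Put $q=\sqrt{L_Y}$.

Work with $w$ in a compact neighborhood $K^+\subset\Omega_*$ of $K$, and with $|Z(\theta)|,|Y|\le|Z|+|Z'|+3$. The estimates below keep the flow in this region. We write $c$ for positive constants independent of $\epsilon$. Softmax is bi-Lipschitz on bounded centered sets, and $H_C$ is invertible. So (3) gives
$$q\asymp|Z(\theta)-\Pi Y|,\qquad |\nabla_\theta L_Y|+|\nabla_YL_Y|=O(q),\qquad|\nabla_UL_Y|\ge cq .$$

Suppose a set $J$ of coordinates follows $-\psi(\nabla_JL_Y/\epsilon)$. It lowers $L_Y$ at rate at least $|\nabla_JL_Y|^2/(|\nabla_JL_Y|+\epsilon)$. Consequently,
$$|\nabla_JL_Y|\ge cq\ \text{ and }\ q\ge\epsilon\quad\Longrightarrow\quad J\text{ lowers }q\text{ at rate at least }c'>0.\tag{4}$$

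*Short moves.* Suppose $|Z(\theta)-\Pi Y|\le2\sigma$. Train on $L_Y$ for time $O(\sigma)$. By (4), we end with $q\le\epsilon$. All weights move by $O(\sigma)$. Fix $\sigma$ so small that two short moves stay well inside the region and move the body by at most $\delta/2$.

Choose $Y^0,Y^1$ within $\sigma$ of $Z,Z'$ such that any $m+1$ of their $2V$ rows are affinely independent. We begin with a short move to $Y^0$ and finish with a short move from $Y^1$ to $Z'$. It remains to pass from $Y^0$ to $Y^1$.

*Long move.* There is one stage for each token $y$. In stage $y$, row $y$ of $Y(t)$ travels at a small constant speed along the segment from its value in $Y^0$ to its value in $Y^1$. The answer frequencies are $\operatorname{softmax}(Y(t))+\Xi$. Here $\Xi$ is uniform on a small ball around zero in the space of centered matrices whose row $y$ vanishes. Assume inductively that the stage starts with $q=O(\epsilon)$.

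The gradient in coordinate $j$ is $\partial_jL_Y-\omega_j$, where $\omega_j=\partial_j\langle\Xi,UH_C\rangle/m$ is linear in $\Xi$. There are four cases.

- In row $y$ of the head, $\omega_j=0$.
- In any other row, $\omega_j$ is a nonzero functional, since $H_C$ is invertible and $V\ge3$.
- A body coordinate with $\partial_jH_C\equiv0$ does not move.
- For any other body coordinate, at $q=0$ we have $\omega_j=\langle\Xi,YH_C^{-1}\partial_jH_C\rangle/m$. This functional vanishes only if each column of $YH_C^{-1}\partial_jH_C$ is constant outside row $y$. The other rows of $Y$ affinely span $\mathbb R^m$, so that would force $\partial_jH_C=0$, which is excluded on $\Omega_*$.

By compactness, the nonzero functionals have norms bounded below while $q$ is small. Each such $\omega_j$ then has a symmetric, uniformly bounded density. Since $\psi$ has total variation two, the function $s\mapsto\mathbb E\psi((s-\omega_j)/\epsilon)$ is odd, nondecreasing and Lipschitz **uniformly in $\epsilon$**.

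It follows that coordinates outside row $y$ never increase $L_Y$. The total distance $\Delta(t)$ that they have traveled in this stage satisfies $\dot\Delta=O(q)$.

Row $y$ accounts for all other motion, so for some $\zeta\in\mathbb R^m$,
$$Z(\theta)-\Pi Y(t)=\Pi e_y\zeta^\top+O(\Delta+\epsilon).$$
On our region, the derivative of a token's probability in its own logit is bounded below. By (3), row $y$ of $\nabla_UL_Y$ thus has norm at least $cq-O(\Delta+\epsilon)$. So (4) applies to row $y$ whenever $q\ge b(\Delta+\epsilon)$, for a large constant $b$.

The motion of $Y$ raises $q$ at a rate at most proportional to its speed, which we choose small. Then $q$ decreases whenever $q\ge b(\Delta+\epsilon)$. Since $\Delta$ is nondecreasing, $q\le b(\Delta+\epsilon)$ throughout the stage. Gronwall's inequality gives $\Delta+q=O(\epsilon)$. This closes the induction, and the body moves by $O(\epsilon)$ over all $V$ stages. ∎

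### A.4 Lemma 3

Once the head is erased, data can run any program.

**Lemma 3.** *Fix a program $g$, a compact subset $K$ of its domain, and $b,\delta>0$. For all small $\epsilon$, some schedule takes every $(U,w)$ with $w\in K$ and $|\Pi U|\le b\epsilon$ to a point $(U',w')$ with $|w'-g(w)|\le\delta$ and $|\Pi U'|=O(\epsilon)$.*

*Proof. Reduction to ridge functions.* Let $\mathcal V$ be the cone of $N\times N$ matrices of rank at most $m$. It contains all signatures. Let $\mathcal S$ be the closed span of the functions $z\mapsto\psi(\langle M,z\rangle)$ with $M\in\mathcal V$, under uniform convergence on compact subsets of $\mathcal V$.

For small $\lambda>0$ we have $\psi(\lambda t)=\sum_{k\ge0}(-1)^k\lambda^{k+1}t|t|^k$. Subtracting earlier terms and letting $\lambda\to0$ isolates each term in turn. So $\mathcal S$ contains all odd powers of $\langle M,z\rangle$.

In the symmetric-tensor inner product, a form $p$ of degree $k$ pairs with $\langle M,\cdot\rangle^k$ to give $p(M)$. Every form is therefore a combination of these powers plus a form that vanishes on $\mathcal V$. Hence $\mathcal S$ contains all odd polynomials, and so all odd continuous functions.

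Replacing $M$ by $-M$ makes any coefficient positive. By Gronwall and Lie–Trotter, $g$ is a uniform limit on $K$ of compositions of forward flows of fields
$$\dot w_i=\psi(\langle M,z_i\rangle),\qquad M\in\mathcal V.\tag{5}$$
It suffices to simulate one such flow inside a compact subset of $\mathcal W_0$.

Since $m\le V-1$, we can write $M=A^\top\Xi/N$ with centered $A,\Xi\in\mathbb R^{V\times N}$ and $|\Xi|<1/V$. Put $Y=\Pi U/\epsilon$, use the scaled time $s=t/\epsilon$, and fix a small $\tau>0$.

*Load.* Use $Q=(1+\epsilon A)/V$. For bounded $Y$ we have $P=(1+\epsilon YH)/V+O(\epsilon^2)$. By (3),
$$\frac{dY}{ds}=-\Pi\psi(G)+O(\epsilon),\qquad G=\frac{(Y-AH^+)HH^\top}{NV},\qquad\frac{dw}{ds}=O(\epsilon^2).$$
The matrix $G$ is centered. In the limiting equation, $|(Y-AH^+)H|^2$ therefore has derivative $-2NV\langle G,\psi(G)\rangle$. This is negative unless $Y=AH^+$, so $Y\to AH^+$ uniformly on compact sets. Hence, after a scaled time independent of $\epsilon$, we have $|Y-AH^+|\le\tau$ for all small $\epsilon$. The body has moved by $O(\epsilon^2)$.

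*Pulse.* Use $Q=1/V+\Xi$ for scaled time $\tau$. The speed bound keeps $Y=AH^++O(\tau)$. By (3), $\partial_iL/\epsilon=-\langle M,z_i\rangle+O(\tau+\epsilon)$.

One load and one pulse together change $w_i$ by
$$\epsilon\tau\,\big[\psi(\langle M,z_i\rangle)+O(\tau)+o(1)\big],$$
where $o(1)$ refers to $\epsilon\to0$ with $\tau$ fixed. They leave $Y$ in a fixed bounded set, so they can be repeated. This is an Euler scheme for (5). Choose $\tau$ small, and then $\epsilon$ small. ∎

### A.5 Lemma 4

Programs can branch. Call a map *programmable* on a bounded Borel set if it is a limit of programs in Lebesgue measure on that set. An undefined value counts as infinitely far away.

**Lemma 4.** *Let $f$ be a program defined on a compact set that contains Borel sets $A_1,A_2$. Suppose $\kappa(fA_1)\cap\kappa(fA_2)=\emptyset$. Then a map that is programmable on $A_1$ and on $A_2$ is programmable on $A_1\cup A_2$.*

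*Proof.* We first show that one set can move while another waits.

**Claim.** Let $K_1,K_2\subset\Omega_*$ be compact with disjoint $\kappa$-images. Let $g$ be a program defined on $K_1$, and let $\delta>0$. There are compact sets $K_j'\subset K_j$, each omitting measure less than $\delta$, and a program $g'$ such that
$$g'=g\text{ on }K_1',\qquad|g'-\mathrm{id}|<\delta\text{ on }K_2',\qquad\kappa(g'K_1')\cap\kappa(g'K_2')=\emptyset .$$

*Choosing where to wait.* Take a compact neighborhood $K_2^+\subset\Omega_*$ of $K_2$ whose $\kappa$-image still misses $\kappa(K_1)$. On it, $|d\pi^\top u|\ge c|u|$ for all $u\in\mathbb R^2$.

Because $\pi$ is a submersion there, the image of Lebesgue measure on $K_2$ has a density. By Vitali's covering theorem, finitely many disjoint closed discs of radius at most $\rho$ carry all but $\delta/2$ of this measure. By Sard's theorem, we can shift and shrink them slightly so that their centers are regular values of $\pi$ on $\mathcal W_0$. Let $\Lambda$ be the set of centers, and let $K_2'$ be the part of $K_2$ that $\pi$ maps into the discs.

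The set $\pi^{-1}(\Lambda)$ is a manifold of codimension two. The points whose trajectory under $g$ meets it lie in smooth images of manifolds of dimension $d-1$, so they form a null set. Choose $K_1'$ outside this null set. The union $\mathcal T$ of the trajectories from $K_1'$ is compact, and $\pi(\mathcal T)$ has positive distance from $\Lambda$.

*Rounding.* Take a smooth function on $\mathbb R^2$ that equals half the squared distance to the center on each disc. Compose it with $\ell$. Multiply by a smooth cutoff that equals one near $\kappa(K_2^+)$ and zero near $\kappa(K_1)$. Call the result $\mathcal E(\kappa)$.

By (1), and because a rank-$m$ signature determines $\kappa$, the derivative $\partial_i(\mathcal E\circ\kappa)$ on $\Omega_*$ is a function of $z_i$ alone. This function is the same for all $i$, and is smooth and odd on the manifold of rank-$m$ matrices. Extend it smoothly from a symmetric compact subset and take the odd part. This gives an $F$ with $X^F=-\nabla(\mathcal E\circ\kappa)$ on $K_1\cup K_2^+$.

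The flow of $X^F$ fixes $K_1$. Starting in $K_2'$, let $u$ be $\pi(w)$ minus the center of its disc. Then $\dot w=-d\pi^\top u$, and
$$\frac{d|u|}{dt}=-\frac{|\dot w|^2}{|u|}\le-c|\dot w|\le-c^2|u| .$$
So $u\to0$ uniformly, along a path of length at most $\rho/c$. For small $\rho$ this length is below $\delta$, and the path stays in $K_2^+$. Run the flow until the image $K_2''$ of $K_2'$ satisfies $\pi(K_2'')\cap\pi(\mathcal T)=\emptyset$.

*Moving.* No signature on $K_2''$ equals, up to sign, a signature on $\mathcal T$. Such a signature would have rank $m$ and would force equal values of $\kappa$. Both sets of signatures are compact. So there is a smooth even cutoff that equals zero on the first and one on the second. Multiply every function $F$ used in $g$ by this cutoff. The resulting program fixes $K_2''$ and agrees with $g$ on $K_1'$. Running it after the rounding flow proves the claim.

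For the lemma, we may discard sets of small measure and make small errors. We may thus assume that each $A_j$ is compact, that $fA_j\subset\Omega_*$, and that the map equals a program $g_j$ on $A_j$.

Run $f$. Use the claim to apply $g_1f^{-1}$ to the first set while the second moves arbitrarily little. The two images again have disjoint $\kappa$-images. After a further small discard, both are compact subsets of $\Omega_*$. The second still lies in the open domain of $g_2f^{-1}$. Use the claim again, with the roles reversed, to apply $g_2f^{-1}$ to it.

All the maps involved are diffeomorphisms near these compact sets. The total discarded measure and the total error can therefore be made arbitrarily small. ∎

### A.6 Lemma 5

Programs can distinguish any two bodies that are not related by a symmetry.

**Lemma 5.** *Let $K\subset\Omega_*$ be compact and let $w,w'\in K$. If $\kappa(fw)=\kappa(fw')$ for every program $f$ defined on $K$, then $w'=\gamma w$ for some symmetry $\gamma$.*

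*Proof.* Short flows are defined on all of $K$. Differentiating along $X^F$ gives
$$\sum_iF(z_i(w))\,\partial_i\kappa(w)=\sum_jF(z_j(w'))\,\partial_j\kappa(w').\tag{6}$$
Suppose no signature of $w'$ equals $\pm z_k(w)$. An $F$ supported near $\pm z_k(w)$ then gives $\partial_k\kappa(w)=0$, which is false on $\Omega_*$. The same holds with $w$ and $w'$ exchanged.

At each point the signatures are distinct up to sign. So there are a bijection $j$ and signs $s_k$ with $z_{j(k)}(w')=s_kz_k(w)$. Define $Se_k=s_ke_{j(k)}$ and $\gamma(v)=w'+S(v-w)$.

The field $X^{F_k}$ from (2) equals $e_k$ near $w$ and $Se_k$ near $w'$. For each $v$ near $w$, a composition of short flows thus sends $(w,w')$ to $(v,\gamma v)$. Hence $\kappa(\gamma v)=\kappa(v)$. Appending another short flow shows that (6) also holds for $(v,\gamma v)$. By continuity the matching is unchanged, so $z_{j(k)}(\gamma v)=s_kz_k(v)$.

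Put $\tilde H=H\circ\gamma$. Near $w$, the matrices $\tilde H$ and $H$ have the same row space. So $\tilde H=R(v)H$ with $R$ smooth and invertible. The matching of signatures says that
$$H^+\partial_kH=\tilde H^+\partial_k\tilde H=H^+R^{-1}(\partial_kR)H+H^+\partial_kH .$$
Since $H$ has full row rank, $\partial_kR=0$ for all $k$. Thus $R$ is constant near $w$, and $H\circ\gamma=RH$ everywhere by analyticity. ∎

### A.7 Theorem 3.1

*Proof.* Let $\nu$ be the law of $w_0$.

*One program for most bodies.* Consider pairs of open balls with rational centers and radii. For each pair, choose a program that maps the first ball into the second, if there is one. This gives a sequence $g_1,g_2,\dots$.

For $w\in\Omega$, the open set $\mathcal R_w$ meets $\Omega$, so some program sends $w$ into $\mathcal R_w$. By continuity, some $g_k$ does too. The Borel sets $\{w:(w,g_kw)\in\mathcal R\}$ therefore cover $\Omega$. They are invariant under symmetries, and remain so when we remove earlier sets from later ones.

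Choose compact sets $K_1,\dots,K_n\subset\Omega_*$ inside the first $n$ of these disjoint sets, with union $K$ satisfying $\nu(K)>1-\delta$. Define $\Psi=g_k$ on $K_k$.

No symmetry relates points of different $K_k$. By Lemma 5 and compactness, there are programs $f_1,\dots,f_p$ defined on $K$ such that $(\kappa f_1,\dots,\kappa f_p)$ maps the $K_k$ to disjoint compact sets. Partition $\mathbb R^{N\times N}$ into small cubes, and partition $K$ by the cubes that contain $\kappa f_1,\dots,\kappa f_p$. If the cubes are small enough, each cell meets only one $K_k$. So $\Psi$ is programmable on each cell.

Use Lemma 4 with $f_p$ to merge the cells that differ only in their last cube. Repeat with $f_{p-1},\dots,f_1$. This shows that $\Psi$ is programmable on $K$.

Take programs that converge to $\Psi$ almost everywhere on $K$. The sections of $\mathcal R$ are open, so one of them, $g$, satisfies $\nu\{w:(w,gw)\in\mathcal R\}>1-\delta$.

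*From the program to a dataset.* The distance from $gw$ to the complement of $\mathcal R_w$ is Lebesgue measurable, since its strict sublevel sets are projections of Borel sets. We can therefore choose $r>0$ and a compact set $K'$ in the domain of $g$ such that:

- $\nu(K')>1-\delta$;
- $K'$ and $gK'$ lie in $\Omega_*$;
- for each $w\in K'$, the section $\mathcal R_w$ contains the ball of radius $r$ around $gw$.

Concatenate three schedules. The first is Lemma 2 on $K'$, from $Z$ to $0$. It ends with $\Pi U=Z(\theta)H_C^{-1}=O(\epsilon)$. The second is Lemma 3 for $g$, on a compact neighborhood of $K'$. The third is Lemma 2 on $gK'$, from $0$ to $Z'$.

Choose their accuracies in reverse order, so that each schedule ends where the next one applies. For all small $\epsilon$ and all $w_0\in K'$, the flow then ends with $|w-gw_0|<r/2$ and $|Z(\theta)-Z'|<\delta/2$. The initial weights $(ZH_C(w_0)^{-1},w_0)$ with $w_0\in K'$ form a compact set. Lemma 1 now gives the dataset. ∎

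## B Transformers

We prove Theorem 3.2. Write $r^l$ for the last-position state after sublayer $l$, and $r$ for the final one. The derivative $dn(r)$ is a positive multiple of $I-rr^\top/(|r|^2+m\epsilon_{\rm n})$, which is invertible. So $\partial_vh_x=0$ exactly when $\partial_vr=0$.

A *hypersurface* means a nonempty analytic submanifold of codimension one. We use two observations.

**Free coordinates.** Suppose a nonzero analytic function vanishes on a hypersurface $\Sigma$ and does not involve some coordinate. That coordinate direction is then tangent to $\Sigma$. Otherwise, the projection of $\Sigma$ along it would have interior, and the function would vanish identically. Call such a coordinate *free*. By analytic continuation, an analytic identity on $\Sigma$ remains true when the free coordinates are changed arbitrarily.

**Large embeddings.** Take a prompt of one token, or of two distinct tokens. Give them embeddings $\lambda\xi_t$ with $|\xi_t|=\sqrt m$, and let $\lambda\to\infty$. Sublayer outputs are bounded, so each normalized state tends to $\xi_t$ and $dn\to0$. For a direction $v$ with no embedding entries, it follows that $\partial_vh_x\to0$ and
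$$\partial_vr\to\varphi_v(\xi):=\partial_v\sum_lW^la^l(\xi).$$
The last derivative is taken with the inputs $\xi$ held fixed.

### B.1 Verifying A1 and A3

The map $H$ is analytic. Large embeddings along a basis show that the minor of any $m$ one-token prompts is a nonzero function. This proves A1.

A real-analytic set is a locally finite union of analytic submanifolds. If it contains no hypersurface, it has codimension at least two. Removing finitely many such sets leaves $\mathbb R^d$ connected and nonempty. For A3, it thus suffices to rule out a hypersurface $\Sigma$ on which $\operatorname{rank}H<m$, or on which $\partial_vH=0$ for $v=e_i$ or $v=e_i\pm e_j$ with $i\ne j$.

*Step 1: rank.* Each token is avoided by some minor of one-token prompts. If all these minors vanish on $\Sigma$, then all embeddings are free. Large embeddings along a basis give a contradiction.

*Step 2: if $v$ has no embedding entries, $\varphi_v(\xi_1,\xi_2)$ cannot vanish for all $\xi$ on a hypersurface of non-embedding weights.* Suppose it does. Remove closed sets of codimension at least two, so that the rows $u$, the rows $u'$ and the rows of all $W_V$ are pairwise linearly independent and have at least three nonzero entries each. This uses $m\ge4$.

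First suppose $v$ involves only output matrices $W^l$. Then some unit vanishes identically, or two distinct units agree up to sign. But on $\xi_1=\xi_2$, a unit vanishes exactly on the hyperplanes orthogonal to its own one or two rows. These hyperplanes differ between units, so neither case can occur.

Otherwise $v$ perturbs an MLP unit or an attention head in some sublayer $l$. We show that $\partial_va^l(\xi)\ne0$ for some $\xi$, at some point of the hypersurface. Dots denote the components of $v$.

For an MLP unit, vanishing means that for all $\xi$ on the sphere,
$$\operatorname{SiLU}'(u\cdot\xi)(\dot u\cdot\xi)(u'\cdot\xi)+\operatorname{SiLU}(u\cdot\xi)(\dot u'\cdot\xi)=0 .$$
Restricting to $u^\perp$ shows that $\dot u$ is a multiple of $u$. It has at most two nonzero entries, so $\dot u=0$. Then $\dot u'=0$ too, a contradiction.

An attention head outputs $W_V\xi_2+\alpha_1W_V(\xi_1-\xi_2)$. Suppose its derivative vanishes for all $\xi$. Taking $\xi_1=\xi_2$ gives $\dot W_V=0$, and hence $\partial_v\alpha_1\equiv0$. The part of the score difference that is odd in $\xi_1$ then gives
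$$\dot W_Q^\top\Theta W_K+W_Q^\top\Theta\dot W_K=0 .$$
If $\dot W_Q$ has a nonzero column $q$, then $\dot W_K$ has at least $m-1$ zero columns. The corresponding columns of $W_K$ must be orthogonal to $\Theta^\top q$. This condition has codimension at least two. The case $\dot W_K\ne0$ is symmetric.

So $\partial_va^l(\xi)\ne0$ at some point of the hypersurface. There the $m$ equations $\varphi_v(\xi)=0$ have full rank in $W^l$. Their solution set has codimension $m$, a contradiction.

*Step 3: if $v$ has no embedding entries, $\partial_vh_x$ cannot vanish on $\Sigma$ for all prompts that avoid a given token.* By Step 2 and large embeddings, $\partial_vh_x\not\equiv0$ for every prompt of two distinct tokens. Such a prompt can avoid any two given tokens. So vanishing on $\Sigma$ would make all embeddings free. Large embeddings then contradict Step 2.

*Step 4: $v$ involves the embedding of a token $y$.* If $v$ also has a non-embedding entry, the prompts that avoid $y$ reduce the question to Step 3.

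Otherwise use the prompt $(y)$, for which $\partial_vr^0\ne0$. Let $l$ be the first index such that $\partial_vr^l$ vanishes on all of $\Sigma$. Choose a point of $\Sigma$ with $\partial_vr^{l-1}\ne0$. With total derivatives,
$$\partial_vr^{l-1}+W^l\partial_va^l=0 .$$
This forces $\partial_va^l\ne0$. These $m$ equations therefore have full rank in $W^l$, again a contradiction. This proves A3.

### B.2 Verifying A2

By (1), $\partial_v\kappa=0$ implies that $\partial_vH=MH$ for some $m\times m$ matrix $M$.

Set all $W^l=0$ and take generic embeddings. Let $v\ne0$ be supported on one embedding $E_y$. The other one-token prompts would force $M=0$, whereas $\partial_vh_{(y)}\ne0$. So $\partial_v\kappa\neq0$, and $d\kappa$ has rank at least $m$.

Now let $i$ be a non-embedding coordinate, and suppose $\partial_i\kappa\equiv0$. For a prompt $x$ of two distinct non-probe tokens, we get $\partial_ih_x=(\partial_iH_C)H_C^{-1}h_x$. Send the probe embeddings to infinity along a basis. The right side tends to zero, and the left side does not change. So $\partial_ih_x\equiv0$, contrary to the proof of Step 3.

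It remains to make $\partial_iH$ have rank $m$. We choose weights so that, on two-token prompts with a fixed first token and a different second token, $\partial_ir$ is a scalar multiple of a fixed vector $o\ne0$.

- If $i$ belongs to sublayer $l$, set all other output matrices to zero. If $i$ is an entry of $W^l$, then $o$ is a coordinate vector. Otherwise take $W^l=op^\top$.
- If $i$ belongs to $E_y$, put $y$ first. Keep one attention sublayer, with $W_Q=0$ and $W^l=op^\top$, and set the other output matrices to zero.

Make the remaining choices generically. The scalar is then a nonzero analytic function of the second token's embedding. This follows from Step 2 in the first case, and directly in the second.

When that embedding is large, $r$ is a local diffeomorphism of it. So $r$ ranges over an open set while the scalar is nonzero. Suppose $u$ is orthogonal to all the resulting vectors $dn(r)o$. Then
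$$(|r|^2+m\epsilon_{\rm n})(u\cdot o)=(r\cdot o)(r\cdot u)$$
on an open set, and hence everywhere. Setting $r=0$ gives $u\cdot o=0$, and then $u=0$. The vectors therefore span $\mathbb R^m$. Assigning $m$ suitable embeddings to $m$ different second tokens proves A2.

### B.3 Theorem 3.2

If $\Psi$ commutes with all symmetries, then $\{(w,w'):|w'-\Psi(w)|<\delta\}$ is a specification. Theorem 3.1 shows that $\Psi$ is implementable.

For the converse, we first show that every $R_\gamma$ is a signed permutation. By Appendix B.1, the coordinates of $E_y$ are exactly those that affect no prompt avoiding $y$. A symmetry preserves this property. It therefore acts on $E_y$ as $E_y\mapsto S_yE_y+b_y$, with $S_y$ a signed permutation. In the identity $h_{(y)}(\gamma w)=R_\gamma h_{(y)}(w)$, take $E_y=\lambda\xi$ and let $\lambda\to\infty$. This gives $S_y\xi=R_\gamma\xi$ for all $\xi$, so $R_\gamma=S_y$.

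The map $(U,w)\mapsto(UR_\gamma^{-1},\gamma w)$ is thus a signed permutation of all the weights, followed by a translation. It preserves every loss and the probe logits. Adam commutes with such maps. So for every dataset, the map from initial body to final body commutes with $\gamma$ wherever $H_C$ is invertible.

Now take an everywhere positive density. An implementable $\Psi$ is an almost-everywhere limit of these maps. Hence $\Psi(\gamma w)=\gamma\Psi(w)$ for almost every $w$. ∎
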